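\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\epsilon}{\varepsilon}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Restoration of the convex order]{An iterated logarithm in the restoration of the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
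On the line, the Wasserstein projection of $\mu$ onto the measures dominated by $\nu$ in the convex order is Lipschitz continuous. We consider all maps that restore the convex order by changing $\mu$ alone and leave ordered pairs untouched. We show that in dimension $d\ge5$ none of them is Lipschitz for the quadratic Wasserstein distance, and we determine their best modulus of continuity. If $\nu$ moves by $\delta$ and the order is violated by at most $r$, this modulus is equivalent to $\frac2\pi\,\delta\log\log(r/\delta)$ as $r/\delta\to\infty$. The upper bound holds in every dimension, with constants independent of the dimension. The lower bound uses a universality property of martingale couplings on $\R^4$.
\end{abstract}

\maketitle

\section{Introduction and main results}

The convex order $\le_c$ between two probability measures is usually lost when they are replaced by approximations. To repair it, Alfonsi, Corbetta and Jourdain \cite{ACJ} proposed to replace the first measure by its Wasserstein projection
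\[
\mathcal I(\mu,\nu):=\arg\min\{\W_2(\mu,\eta):\eta\le_c\nu\},\qquad \mu,\nu\in\mathcal P_2(\R^d).
\]
Here $\W_2$ is the quadratic Wasserstein distance on the set $\mathcal P_2(\R^d)$ of probability measures with finite second moment, and $\eta\le_c\nu$ means that $\int f\,d\eta\le\int f\,d\nu$ for every convex $f$. The value of this problem measures by how much the order is violated. By \cite[Theorem 2.1]{ACJ}, it equals the barycentric transport cost of \cite{GRST}:
\begin{equation}\label{eq:V}
\V(\mu,\nu):=\W_2(\mu,\mathcal I(\mu,\nu))=\min_{X\sim\mu,\;Y\sim\nu}\|X-\E[Y|X]\|_{L^2}.
\end{equation}

Jourdain, Margheriti and Pammer \cite{JMP} proved that, for $d=1$,
\begin{equation}\label{eq:JMP}
\W_2(\mathcal I(\mu,\nu),\mathcal I(\mu',\nu'))\le2\W_2(\mu,\mu')+\W_2(\nu,\nu'),
\end{equation}
and asked about higher dimensions. They also showed that a competing method on the line, the minimum in the convex order, is not Lipschitz. Stability therefore depends on the method, and one may hope to extend \eqref{eq:JMP} to $\R^d$ by choosing the method well. We determine how far this is possible when $d\ge5$.

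Call $\cR\colon\mathcal P_2(\R^d)\times\mathcal P_2(\R^d)\to\mathcal P_2(\R^d)$ a \emph{restoration} if
\[
\cR(\mu,\nu)\le_c\nu\ \text{ for all }\mu,\nu,\qquad\text{and}\qquad\cR(\mu,\nu)=\mu\ \text{ whenever }\mu\le_c\nu.
\]
No optimality or regularity is required. For $\delta,r>0$, let
\[
\Omega_\cR(\delta,r):=\sup\big\{\W_2(\cR(\mu,\nu),\cR(\mu,\nu')):\ \W_2(\nu,\nu')\le\delta,\ \V(\mu,\nu)\vee\V(\mu,\nu')\le r\big\}.
\]
On the line, \eqref{eq:JMP} gives $\Omega_{\mathcal I}(\delta,r)\le\delta$ for every $r$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge5$. Every restoration $\cR$ satisfies
\begin{equation}\label{eq:lower}
\Omega_\cR(\delta,r)\ge\delta\Big(\frac2\pi\log\log\Big(\ee+\frac r\delta\Big)-10\Big),\qquad\delta,r>0.
\end{equation}
In particular, $\cR$ is not uniformly continuous. Moreover, there is no constant $L$ such that $\W_2(\cR(\mu,\nu),\cR(\mu,\nu'))\le L\,\W_2(\nu,\nu')$ for all finitely supported $\mu,\nu,\nu'$ on the unit ball.
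\end{theorem}

Both the iterated logarithm and the factor $2/\pi$ are optimal.

\begin{theorem}[Upper bound]\label{thm:upper}
For each $\epsilon>0$ there is a constant $C_\epsilon>0$ with the following property. Set
\[
\omega_\epsilon(\delta,r):=\delta\Big(\Big(\frac2\pi+\epsilon\Big)\log\log\Big(\ee+\frac r\delta\Big)+C_\epsilon\Big),\qquad\omega_\epsilon(0,r):=0.
\]
For every $d\ge1$ there is a restoration $\cR$ such that, for all $\mu,\nu,\mu',\nu'\in\mathcal P_2(\R^d)$ and with $r=\V(\mu,\nu)\vee\V(\mu',\nu')$,
\begin{align}
\W_2(\mu,\cR(\mu,\nu))&\le2\V(\mu,\nu),\label{eq:upper1}\\
\W_2^2(\cR(\mu,\nu),\cR(\mu',\nu'))&\le\W_2^2(\mu,\mu')+\omega_\epsilon^2\big(\W_2(\nu,\nu'),r\big).\label{eq:upper2}
\end{align}
\end{theorem}

Since $\omega_\epsilon$ is non-decreasing in each variable, the two theorems give, for every $d\ge5$,
\[
\inf_\cR\Omega_\cR(\delta,r)\sim\frac2\pi\,\delta\log\log\frac r\delta\qquad\text{as }\frac r\delta\to\infty.
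\]
We do not know whether a Lipschitz restoration exists for $d\in\{2,3,4\}$. The measures behind \eqref{eq:lower} have supports of diameter much larger than $r$, so on a fixed ball we claim only the failure of the Lipschitz property. Methods that modify $\nu$ are not considered here.

\subsection{Discussion of earlier stability results}
The best estimates in arbitrary dimension that we know of are due to Alfonsi and Jourdain \cite{AJ} and to Kim, Kim and Natale \cite{KKN}. They show that $\mathcal I$ is non-expansive in $\mu$ (see also \cite{DFN}) and locally $\frac12$-H\"older in $\nu$. In our notation, \cite[Proposition 2.9]{AJ} yields
\[
\Omega_{\mathcal I}(\delta,r)\le\delta\sqrt{1+2r/\delta}.
\]
Theorem \ref{thm:upper} keeps the non-expansiveness and replaces the square root by an iterated logarithm. In exchange, $\mu$ may be moved up to twice as far as necessary, and the map is obtained by compactness rather than by a formula. Theorem \ref{thm:lower} applies in particular to $\mathcal I$, so \eqref{eq:JMP} does not extend to $d\ge5$, whatever the constants.

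In an infinite-dimensional Banach space, one cannot select a point from each bounded closed convex set in a uniformly continuous way, see \cite{PY}. This classical obstruction does not apply directly here, because the sets $\{\eta:\eta\le_c\nu\}$ have the Lipschitz selection $\eta=\nu$. The difficulty is to select a point which also stays close to $\mu$.

\subsection{Martingale couplings in dimension four}
We first construct an obstruction in $\R^N$, for very large $N$, out of a family of permutations. The next result, proved in Section \ref{sec:lower}, brings it down to a fixed dimension. A pair $(U,V)$ is a martingale coupling of $\alpha$ and $\beta$ if $U\sim\alpha$, $V\sim\beta$ and $\E[V|U]=U$. By Strassen's theorem \cite{St}, such a pair exists if and only if $\alpha\le_c\beta$.

\begin{proposition}\label{prop:universal}
Let $\mathcal K$ be the convex hull of a non-empty set of $N\times N$ permutation matrices, padded with a zero row and a zero column of index $0$. There are $\theta>0$, sequences of finitely supported probability measures $\alpha_l\le_c\beta_l$ on $\R^4$, and maps $i_l,j_l\colon\R^4\to\{0,\dots,N\}$ such that the set of arrays
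\[
\Big(\frac N\theta\,\PP\big(i_l(U)=i,\ j_l(V)=j\big)\Big)_{(i,j)\ne(0,0)},
\]
where $(U,V)$ ranges over the martingale couplings of $\alpha_l$ and $\beta_l$, converges to $\mathcal K$ in the Hausdorff distance as $l\to\infty$.
\end{proposition}

This is in the spirit of the universality theorems of De Loera and Onn \cite{DO} for three-way transportation polytopes, and of Andoni, Naor and Neiman \cite{ANN} for Wasserstein spaces over $\R^3$. Neither is used in the proof.

\subsection{On the origin of the iterated logarithm}
Aleksandrov and Peller \cite{AP} proved that the absolute value of operators has a sharp modulus of continuity of the form $\delta\log\log(1/\delta)$. Their proof rests on the fact that the Schur multiplier $(\lambda-\lambda')/(\lambda+\lambda')$ on $[1,s]^2$ has norm of order $\log\log s$. The same multiplier governs our problem, where $\lambda$ and $\lambda'$ are frequencies of a Markov chain on the set of inputs $(\mu,\nu)$. As in \cite[Section 4]{AP}, we bound it from above by a Fourier integral and from below by testing it against the Hilbert transform.

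The Markov chain enters the upper bound through the duality and resolvent averaging that Ball \cite{Ba} introduced for the extension of Lipschitz maps. For the lower bound we need finite graphs which are locally trees and which a Hilbert space sees at large scales. We take the $\Z/2$-homology covers used by Arzhantseva, Guentner and \v Spakula \cite{AGS}.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We deduce the theorem from the following statement about finitely many measures, which is proved afterwards.

\begin{proposition}\label{prop:finite}
Let $d\ge5$, let $n\ge3$ be an integer and let $K\ge1$. There are finitely supported probability measures $\mu$ and $(\nu_z)_{z\in Z}$ on $\R^d$, with $Z$ finite and $\V(\mu,\nu_z)\le\ee^n$, having the following property. If $\eta_z\le_c\nu_z$ and $\W_2(\mu,\eta_z)\le K$ for all $z\in Z$, then for some $z,z'\in Z$,
\[
\W_2(\nu_z,\nu_{z'})\le1\qquad\text{and}\qquad\W_2(\eta_z,\eta_{z'})\ge\frac2\pi\log n-9.
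\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Conjugating $\cR$ by a dilation, we may take $\delta=1$. We may also assume that $r\ge\ee^3$ and $\Omega:=\Omega_\cR(1,r)<\infty$, since otherwise \eqref{eq:lower} is trivial.

Suppose that $\V(\mu,\nu)\le r$, and let $(X,Y)$ be optimal in \eqref{eq:V}. For $t\in[0,1]$, let $\nu^t$ be the law of $Y+t(X-\E[Y|X])$. Then
\[
\nu^0=\nu,\qquad\mu\le_c\nu^1,\qquad\V(\mu,\nu^t)\le r,\qquad\W_2(\nu^t,\nu^{t'})\le|t-t'|\,\V(\mu,\nu).
\]
As $\cR(\mu,\nu^1)=\mu$, cutting $[0,1]$ into $\lceil r\rceil$ equal parts gives $\W_2(\mu,\cR(\mu,\nu))\le\lceil r\rceil\Omega$. We can therefore apply Proposition \ref{prop:finite} with $n=\lfloor\log r\rfloor$, $K=1+\lceil r\rceil\Omega$ and $\eta_z=\cR(\mu,\nu_z)$. It gives $\Omega\ge\frac2\pi\log n-9$, and \eqref{eq:lower} follows from $\log n\ge\log\log(\ee+r)-1$. Letting $r\to\infty$ for each fixed $\delta$ rules out uniform continuity.

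Finally, suppose that a constant $L\ge1$ as in the statement exists. Choose $n$ with $\frac2\pi\log n-9>L$, and apply Proposition \ref{prop:finite} with $K=L\ee^n$. The measures $\mu$, $\nu_z$ and $\nu_z^1$ are finitely supported. After conjugating $\cR$ by a dilation, the Lipschitz bound holds on a ball containing all their supports. Then $\eta_z=\cR(\mu,\nu_z)$ satisfies $\W_2(\mu,\eta_z)\le L\W_2(\nu_z^1,\nu_z)\le K$, and the conclusion of the proposition contradicts the choice of $n$.
\end{proof}

Proposition \ref{prop:finite} combines Proposition \ref{prop:universal} with the next result. We equip $\R^N$ with the normalised scalar product $x\cdot y=\frac1N\sum_ix_iy_i$ and its norm $|\cdot|$.

\begin{proposition}\label{prop:perm}
Let $n\ge3$ be an integer and let $K\ge1$. There are a finite graph $(Z,\sim)$, an integer $N$, permutation matrices $(P_\xi)_{\xi\in Z}$ of size $N$, and vectors $x$, $(y_z)_{z\in Z}$ in $\R^N$ such that:
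\begin{enumerate}[label=\textup{(\alph*)}]
\item $|y_z-y_{z'}|<1$ whenever $z\sim z'$;
\item $|P_zy_z-x|<\ee^n$ for all $z$;
\item if $f_z\in\conv\{P_\xi y_z:\xi\in Z\}$ and $|f_z-x|\le K$ for all $z$, then
\[
\max_{z\sim z'}|f_z-f_{z'}|\ge\frac2\pi\log n-8.
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
A measure dominated by $\nu$ is carried by the closed convex hull of the support of $\nu$. It is therefore enough to treat $d=5$.

Take the objects of Proposition \ref{prop:perm}, and apply Proposition \ref{prop:universal} to $\mathcal K=\conv\{P_\xi:\xi\in Z\}$. Put $x_0=y_{z,0}=0$. For $\lambda>0$, $U\sim\alpha_l$ and $V\sim\beta_l$, define measures on $\R^4\times\R$ by
\[
\mu^{l,\lambda}:=\operatorname{Law}\big(\lambda U,\ \theta^{-1/2}x_{i_l(U)}\big),\qquad
\nu_z^{l,\lambda}:=\operatorname{Law}\big(\lambda V,\ \theta^{-1/2}y_{z,j_l(V)}\big).
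\]
For $1\le i,j\le N$, both $\PP(i_l(U)=i)$ and $\PP(j_l(V)=j)$ tend to $\theta/N$. Hence
\[
\W_2^2(\nu_z^{l,\lambda},\nu_{z'}^{l,\lambda})\le\theta^{-1}\E\big[(y_{z,j_l(V)}-y_{z',j_l(V)})^2\big]\xrightarrow[l\to\infty]{}|y_z-y_{z'}|^2.
\]
Using in \eqref{eq:V} martingale couplings $(U,V)$ whose arrays tend to $P_z$, we also get
\[
\V^2(\mu^{l,\lambda},\nu_z^{l,\lambda})\le\theta^{-1}\E\big[(x_{i_l(U)}-y_{z,j_l(V)})^2\big]\xrightarrow[l\to\infty]{}|x-P_zy_z|^2.
\]
By (a) and (b), there is $l_0$ such that, for $l\ge l_0$ and all $\lambda$, we have $\V(\mu^{l,\lambda},\nu_z^{l,\lambda})\le\ee^n$ for all $z$ and $\W_2(\nu_z^{l,\lambda},\nu_{z'}^{l,\lambda})\le1$ for $z\sim z'$.

Let $b=\frac2\pi\log n-9$. Suppose that no choice of $l\ge l_0$ and $\lambda>0$ has the required property. For each such choice there are then measures $\eta_z^{l,\lambda}\le_c\nu_z^{l,\lambda}$ with
\begin{equation}\label{eq:contra}
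\W_2(\mu^{l,\lambda},\eta_z^{l,\lambda})\le K,\qquad\W_2(\eta_z^{l,\lambda},\eta_{z'}^{l,\lambda})\le b\quad\text{for }z\sim z'.
\end{equation}

Fix a large $l$ and divide the first four coordinates by $\lambda$. The image of $\eta_z^{l,\lambda}$ is dominated by $\nu_z^{l,1}$, so it is carried by a compact set independent of $\lambda$. Along a sequence $\lambda\to\infty$, these images converge weakly to measures $\eta_z^l\le_c\nu_z^{l,1}$, and the images of optimal couplings for \eqref{eq:contra} converge too. Under each limit coupling, the first four coordinates agree almost surely. The fifth coordinates differ in $L^2$ by at most $K$, respectively $b$. In particular, $\eta_z^l$ is the law of a pair $(U,S_z)$ with $U\sim\alpha_l$. Set
\[
f^l_{z,i}:=\theta^{1/2}\,\E[S_z\mid i_l(U)=i],\qquad p_i^l:=\theta^{-1}\PP(i_l(U)=i),\qquad1\le i\le N.
\]
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
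\sum_{i=1}^Np_i^l(f^l_{z,i}-x_i)^2\le K^2,\qquad\Big(\sum_{i=1}^Np_i^l(f^l_{z,i}-f^l_{z',i})^2\Big)^{1/2}\le b\quad\text{for }z\sim z'.
\end{equation}

By Strassen's theorem, $(U,S_z)$ and $(V,\theta^{-1/2}y_{z,j_l(V)})$ can be realised as a martingale coupling. Then $(U,V)$ is a martingale coupling of $\alpha_l$ and $\beta_l$, depending on $z$, and
\[
f^l_{z,i}=\sum_{j=1}^N\PP\big(j_l(V)=j\mid i_l(U)=i\big)\,y_{z,j}.
\]
By Proposition \ref{prop:universal}, along a sequence $l\to\infty$ each $f^l_z$ converges to some $f_z\in\mathcal Ky_z$. Since $p_i^l\to1/N$, \eqref{eq:jensen} yields $|f_z-x|\le K$ for all $z$ and $|f_z-f_{z'}|\le b$ for $z\sim z'$. This contradicts (c).
\end{proof}

For Proposition \ref{prop:perm} we will work with arbitrary linear contractions. The following form of the classical Gaussian embedding turns them into permutations.

\begin{lemma}\label{lem:gauss}
Let $(A_\xi)$ be a finite family of linear contractions of a Euclidean space $H$. There are linear maps $J\colon H\to\R^N$ and permutation matrices $P_\xi$, depending on $N$, such that for all $h,h'\in H$,
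\[
Jh\cdot Jh'\to h\cdot h'\qquad\text{and}\qquad Jh\cdot P_\xi Jh'\to h\cdot A_\xi h'\qquad\text{as }N\to\infty.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Let $g_i,\tilde g_i$, $i\ge1$, be independent standard Gaussian vectors in $H$. The vector $g_i^\xi:=A_\xi^*g_i+(I-A_\xi^*A_\xi)^{1/2}\tilde g_i$ is standard Gaussian, and $\E[(h\cdot g_i)(h'\cdot g_i^\xi)]=h\cdot A_\xi h'$. Almost surely, the empirical measures of $(g_i)_{i\le N}$ and $(g_i^\xi)_{i\le N}$ have the same limit in $\W_2$. Hence there are permutations $\sigma_\xi$ of $\{1,\dots,N\}$ with $\frac1N\sum_i|g_i^\xi-g_{\sigma_\xi(i)}|^2\to0$. Put $(Jh)_i=h\cdot g_i$ and $(P_\xi y)_i=y_{\sigma_\xi(i)}$. By the law of large numbers, almost every realisation has the stated properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:perm}]
For $1\le k\le n$, let $a_k=\tanh k$ and $c_k=\cosh k=(1-a_k^2)^{-1/2}$. Set
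\[
\Lambda:=\frac1{\pi(n+2)}\sum_{1\le k<j\le n}\frac{\tanh(j-k)}{j-k},\qquad\rho:=2K(\ee^n+\Lambda).
\]
The sum equals $\sum_{m<n}(n-m)\frac{\tanh m}m$, which is at least $n(\log n-2)$. Since $4\log n\le n+2$, it follows that
\begin{equation}\label{eq:Lambda}
\Big(1-\frac2n\Big)\Lambda\ge\frac{\log n-3}\pi.
\end{equation}
Define $a_0\in(0,1)$ by $2\rho^2(1-a_0)=1/(n+2)$, and choose an integer $M\ge1$ with $a_0^M\le1/2$.

\emph{Step 1: the graph.} We use the construction of \cite{AGS}. By \cite{ES}, there is a finite $n$-regular simple graph $\Gamma$ without cycles of length at most $2M$. Fix a vertex $o$ of $\Gamma$. Let $Z$ be the family of the sets $z$ of edges of $\Gamma$ whose boundary modulo $2$ is $o+v$ for some vertex $v=v(z)$, possibly equal to $o$. Let $\Delta(z,z')$ be the cardinality of the symmetric difference $z\triangle z'$, and write $z\sim z'$ when $\Delta(z,z')=1$. The neighbours of $z$ are obtained by adding or removing an edge incident to $v(z)$, so $Z$ is $n$-regular.

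Fix $\xi\in Z$ and let $Z_\xi=\{z\in Z:\Delta(z,\xi)\le M\}$. For $z\in Z_\xi$, the set $z\triangle\xi$ contains no cycle and has boundary $v(\xi)+v(z)$. It is therefore a path from $v(\xi)$ to $v(z)$, possibly empty. Conversely, every path of length at most $M$ starting at $v(\xi)$ arises in this way. The union of two such paths contains no cycle, so they share only an initial segment. Thus $Z_\xi$ is a tree, which we root at $\xi$, and $\Delta$ is its tree distance.

\emph{Step 2: the vectors.} For $0\le k\le n$, choose unit vectors $\psi_k(z)$, $z\in Z$, in a Euclidean space $H_k$ such that
\[
\psi_k(z)\cdot\psi_k(z')=a_k^{\Delta(z,z')}.
\]
They are obtained as tensor products, over the edges of $\Gamma$, of one of two unit vectors with scalar product $a_k$, according to whether the edge lies in $z$. Let $H$ be the orthogonal sum of $H_0,\dots,H_n$, and fix a unit vector $\psi_*\in H_0$. Define
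\begin{gather*}
t_z:=\frac1{\sqrt{n+2}}\sum_{k=1}^nc_k\psi_k(z),\qquad u_z:=\frac1n\sum_{z'\sim z}(t_z-t_{z'}),\\
Y_z:=t_z+\rho\psi_0(z),\qquad X:=\rho\psi_*.
\end{gather*}
As $2c_k^2(1-a_k)=1+\ee^{-2k}$, we have for $z\sim z'$
\begin{equation}\label{eq:norms}
|t_z-t_{z'}|^2<\frac{n+1}{n+2},\qquad|Y_z-Y_{z'}|<1,\qquad|u_z|<1,\qquad|t_z|<\ee^n.
\end{equation}

\emph{Step 3: the contractions.} Fix $\xi$, and write $\bar z$ for the parent of $z\in Z_\xi\setminus\{\xi\}$. For $1\le k\le n$, let
\[
e_k(\xi):=\psi_k(\xi),\qquad e_k(z):=c_k\big(\psi_k(z)-a_k\psi_k(\bar z)\big).
\]
These are unit vectors. If $z'\in Z_\xi$ is neither $z$ nor a descendant of $z$, then $\Delta(z,z')=\Delta(\bar z,z')+1$, so $e_k(z)$ is orthogonal to $\psi_k(z')$. Hence the family $(e_k(z))_{1\le k\le n,\,z\in Z_\xi}$ is orthonormal.

For $1\le k,j\le n$, put
\[
h_{kj}:=\frac1{\pi(j-k)}\quad(j\ne k),\qquad h_{kk}:=0,\qquad\tilde h_{kj}:=\frac{h_{kj}}{c_kc_j(1-a_ka_j)}.
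\]
By Hilbert's inequality, see \cite{MV}, the matrix $h$ has operator norm at most $1$. The same holds for $\tilde h$, because $\tilde h=\sum_{m\ge0}D_mhD_m$ with $D_m=\operatorname{diag}(a_k^m/c_k)$ and $\sum_mD_m^2=I$. We thus define a contraction $A_\xi$ of $H$ by
\begin{gather*}
A_\xi\psi_0(\xi)=\psi_*,\qquad A_\xi e_j(\xi)=\sum_k\tilde h_{kj}e_k(\xi),\\
A_\xi e_j(z)=\sum_kh_{kj}e_k(z)\quad\text{for }z\in Z_\xi\setminus\{\xi\},
\end{gather*}
and $A_\xi=0$ on the orthogonal complement of $\psi_0(\xi)$ and all the $e_j(z)$.

For $z\ne\xi$ we have $\psi_k(z)=a_k\psi_k(\bar z)+e_k(z)/c_k$, where $\psi_k(\bar z)$ is a combination of the vectors $e_k$ at the strict ancestors of $z$. Moreover, $a_ka_j\tilde h_{kj}+h_{kj}/(c_kc_j)=\tilde h_{kj}$. Induction on the depth gives
\[
\psi_k(z)\cdot A_\xi\psi_j(z)=\tilde h_{kj},\qquad z\in Z_\xi.
\]
By the same decomposition, $\psi_k(z')\cdot A_\xi\psi_j(z)$ equals $a_k\tilde h_{kj}$ if $z'$ is a child of $z$, and $a_j\tilde h_{kj}$ if $z'=\bar z$. Now $h$ is antisymmetric and $(a_j-a_k)/(1-a_ka_j)=\tanh(j-k)$. Summing over $k$ and $j$, we obtain
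\[
t_{z'}\cdot A_\xi t_z=\begin{cases}0&\text{if }z'=z,\\-\Lambda&\text{if $z'$ is a child of }z,\\ \Lambda&\text{if }z'=\bar z.\end{cases}
\]
If $\Delta(z,\xi)<M$, all $n$ neighbours of $z$ lie in $Z_\xi$, and at least $n-1$ of them are children of $z$. In this case $u_z\cdot A_\xi t_z\ge(1-\frac2n)\Lambda$. If $\Delta(z,\xi)\ge M$, then $u_z\cdot A_\xi t_z\ge-\ee^n$ and $a_0^{\Delta(z,\xi)}\le1/2$. By the choice of $\rho$, in both cases
\begin{equation}\label{eq:certificate}
\Big(u_z-\frac{\psi_*}K\Big)\cdot(A_\xi Y_z-X)=u_z\cdot A_\xi t_z+\frac\rho K\Big(1-a_0^{\Delta(z,\xi)}\Big)\ge\Big(1-\frac2n\Big)\Lambda.
\end{equation}

\emph{Step 4: the permutations.} Apply Lemma \ref{lem:gauss} to $(A_\xi)_{\xi\in Z}$, and put $x=JX$ and $y_z=JY_z$. For large $N$, (a) follows from \eqref{eq:norms}. So does (b), since
\[
|P_zy_z-x|^2=|y_z|^2+|x|^2-2x\cdot P_zy_z\longrightarrow|Y_z|^2+|X|^2-2X\cdot A_zY_z=|t_z|^2.
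\]
For large $N$ we also have $|J\psi_*|\le2$ and $|J(t_z-t_{z'})|\le1$ for $z\sim z'$, and by \eqref{eq:certificate},
\[
J\Big(u_z-\frac{\psi_*}K\Big)\cdot(P_\xi y_z-x)\ge\Big(1-\frac2n\Big)\Lambda-1\qquad\text{for all }z,\xi\in Z.
\]
Let $(f_z)$ be as in (c). The last inequality remains true with $f_z$ in place of $P_\xi y_z$. As $|f_z-x|\le K$, it gives $Ju_z\cdot(f_z-x)\ge(1-\frac2n)\Lambda-3$. We average over $z$ and group the terms along the $n|Z|/2$ edges of $Z$:
\[
\Big(1-\frac2n\Big)\Lambda-3\le\frac1{n|Z|}\sum_{\{z,z'\}:\,z\sim z'}J(t_z-t_{z'})\cdot(f_z-f_{z'})\le\frac12\max_{z\sim z'}|f_z-f_{z'}|.
\]
Together with \eqref{eq:Lambda}, this proves (c).
\end{proof}

It remains to prove Proposition \ref{prop:universal}. Let $\cA$ be a finite set, whose elements we call \emph{colours} and identify with the basis vectors of $\Z^\cA$. The \emph{level} of $p\in\Z^\cA$ is the sum of its coordinates. An \emph{arc} of colour $c$ is a pair $(p,p+c)$ with $p$ of level $0$. The next lemma is the source of the four dimensions. We prove it at the end of the section.

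\begin{lemma}\label{lem:lift}
Let $\alpha'$ and $\beta'$ be finitely supported probability measures on $\Z^\cA$ having a coupling carried by arcs. There are finitely supported probability measures $\alpha\le_c\beta$ on $\R^4$ and maps $\mathsf p,\mathsf p'\colon\R^4\to\Z^\cA$ with the following property. The laws of $(\mathsf p(U),\mathsf p'(V))$, where $(U,V)$ ranges over the martingale couplings of $\alpha$ and $\beta$, are exactly the couplings of $\alpha'$ and $\beta'$ carried by arcs.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:universal}]
Write $\mathcal K=\conv\{P_\xi:\xi\in\Xi\}$, where $(P_\xi y)_i=y_{\sigma_\xi(i)}$. Repeating a matrix if necessary, we assume that $|\Xi|\ge2$, and we fix $\xi_0\in\Xi$.

A \emph{flow} is a finitely supported real function on arcs. Its marginals are its images under the two endpoint maps. A walk along arcs defines a flow, by counting $+1$ for each upward and $-1$ for each downward crossing of an arc. The flow of a closed walk has zero marginals.

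\emph{Step 1: a periodic graph.} Consider the bipartite multigraph with left vertices $0,\dots,N$ and right vertices $1,\dots,N$, whose edge set $E$ is as follows. For $\xi\in\Xi$ and $i\ge1$, an edge $(\xi,i)$ joins the left vertex $i$ to the right vertex $\sigma_\xi(i)$. In addition, the left vertex $0$, which we denote by $o$, is joined to each right vertex. This multigraph is connected. In $\Z^E$, let
\[
m_\xi:=\sum_{i=1}^N(\xi,i),\qquad\zeta_\xi:=m_\xi-m_{\xi_0}.
\]
Let $\partial$ be the linear map that sends an edge to the formal difference of its right and left ends. Let $S$ be the set of $p\in\Z^E$ such that $\partial p=v-o$ for some vertex $v$, called the \emph{type} of $p$. Points of left type have level $0$, and points of right type have level $1$. An arc of colour $e$ with both ends in $S$ joins points whose types are the two ends of $e$.

The points of type $o$ form the lattice $\ker\partial$. We identify it with some $\Z^k$, $k\ge1$, and write $\|\cdot\|$ for the maximum norm. This lattice acts by translation, simply transitively on the arcs in $S$ of each colour. Choosing one arc of each colour, we index the arcs in $S$ by $(e,\gamma)\in E\times\ker\partial$. For a flow $\varphi$, define $\bar\varphi\in\R^E$ by $\bar\varphi(e)=\sum_\gamma\varphi(e,\gamma)$.

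For $\xi\ne\xi_0$, the edges $(\xi,i)$ and $(\xi_0,i)$, $1\le i\le N$, form disjoint alternating cycles. For each cycle in turn, go from $o$ to one of its right vertices, run around it crossing the edges $(\xi,i)$ from left to right, and return to $o$ by the same edge. The signed partial sums of the edges crossed form a walk $w_\xi$ in $S$ from $0$ to $\zeta_\xi$.

\emph{Step 2: bypasses.} Let $Q=\{\gamma\in\ker\partial:\|\gamma\|\le l\}$. For each $\tau=(\xi,\gamma)$ with $\xi\ne\xi_0$ and $\gamma\in Q$, introduce two new colours $a_\tau,b_\tau$. Let $\cA$ consist of $E$ and all the new colours. The \emph{bypass} $\tau$ is the path from $\gamma$ to $\gamma+\zeta_\xi$ in $\Z^\cA$ with the $2N+4$ steps
\[
+a_\tau,\ -b_\tau,\ +(\xi,1),\ -(\xi_0,1),\ \dots,\ +(\xi,N),\ -(\xi_0,N),\ +b_\tau,\ -a_\tau.
\]
Inner points of two different bypasses differ in at least two coordinates, so no arc joins them. The coordinates $a_\tau$ and $b_\tau$ also show that the only arcs between $S$ and the inner points of the bypass $\tau$ are its first and last arcs.

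Let $S'$ be the union of $S$ and all bypasses. Label each point of $S$ by the number of its type, and all other points by $0$. Every arc in $S'$ whose pair of labels is not $(0,0)$ is then an arc in $S$.

\emph{Step 3: flows with common marginals.} For $\xi\ne\xi_0$ and $\gamma\in Q$, follow the translated walk $\gamma+w_\xi$ and come back to $\gamma$ through the bypass $(\xi,\gamma)$. Let $q^\xi$ be the sum over $\gamma\in Q$ of the flows of these closed walks, and put $q^{\xi_0}=0$. Each $q^\xi$ has zero marginals, and $|q^\xi|\le1$ on the arcs of the bypasses. The flow of $w_\xi$ has finite support, and its total on the arcs of colour $e$ is $\zeta_\xi(e)$. Hence there is an integer $D$, independent of $l$, such that
\[
|q^\xi(e,\gamma)|\le D,\qquad q^\xi(e,\gamma)=\begin{cases}\zeta_\xi(e)&\text{if }\|\gamma\|\le l-D,\\0&\text{if }\|\gamma\|>l+D.\end{cases}
\]
Let $\varphi^0$ be the flow equal to $1$ on the arcs of the bypasses, given by
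\[
\varphi^0(e,\gamma)=\begin{cases}m_{\xi_0}(e)&\text{if }\|\gamma\|\le l-D,\\D&\text{if }l-D<\|\gamma\|\le l+D,\end{cases}
\]
and equal to $0$ on all other arcs. The flows $\varphi^\xi:=\varphi^0+q^\xi$ are non-negative and have the same marginals as $\varphi^0$. As $l\to\infty$, the shell $\{l-D<\|\gamma\|\le l+D\}$ has $o(|Q|)$ points. Therefore
\begin{equation}\label{eq:flows}
\bar\varphi^\xi/|Q|\longrightarrow m_\xi,\qquad\xi\in\Xi,
\end{equation}
and the total mass of $\varphi^0$ is $(N/\theta+o(1))|Q|$, where $N/\theta:=N+(|\Xi|-1)(2N+4)$.

\emph{Step 4: all flows with these marginals.} Let $\varphi\ge0$ be any flow with the same marginals as $\varphi^0$. It is carried by arcs in $S'$. Define $\Pi\colon S'\to\R^E$ by $\Pi(p)=p$ on $S$, and $\Pi(p)=\gamma$ at the inner points of the bypass $(\xi,\gamma)$. Let $F$ be the linear span of the $\zeta_\xi$. The increment of $\Pi$ along the arc $(e,\gamma)$ is $e$. By Step 2, its increment along any arc in $S'$ which is not in $S$ belongs to $F$. Thus
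\[
\sum_{(p,p')}\varphi(p,p')\big(\Pi(p')-\Pi(p)\big)\in\bar\varphi+F.
\]
The left-hand side depends only on the marginals, so $\bar\varphi-\bar\varphi^0\in F$. The vectors $\bar\varphi/|Q|$ are bounded. By \eqref{eq:flows} for $\xi_0$, each of their limit points as $l\to\infty$ is a non-negative element of $m_{\xi_0}+F$. Since the $m_\xi$ have disjoint supports, it is a convex combination of them.

Now normalise the marginals of $\varphi^0$ to probability measures $\alpha',\beta'$. Let $\alpha_l,\beta_l,\mathsf p,\mathsf p'$ be given by Lemma \ref{lem:lift}, and let $i_l$ and $j_l$ be the labels of $\mathsf p$ and $\mathsf p'$. Up to a common factor tending to $1$, the arrays in the statement are
\[
\Big(\frac1{|Q|}\sum_{e\in E\text{ from $i$ to $j$}}\bar\varphi(e)\Big)_{(i,j)\ne(0,0)},
\]
with $\varphi$ as in Step 4. They form uniformly bounded convex sets. All their limit points lie in $\mathcal K$ by Step 4, and each $P_\xi$ is a limit by \eqref{eq:flows}. This proves the Hausdorff convergence.
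\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
After a common translation, $\alpha'$ and $\beta'$ are carried by two consecutive levels of $\{0,1,2,\dots\}^\cA$. We keep the word arc for the pairs $(p,p+c)$ between these levels.

Choose algebraically independent positive numbers $(\vartheta_c)_{c\in\cA}$. Let $\chi_c$ be the centred random variable with values $\vartheta_c$ and $-1/\vartheta_c$. Its variance is $1$. Let $\kappa_c$ be the law of $(\chi_c,\chi_c^2)$, and let $\kappa^p$ be the convolution in which each $\kappa_c$ appears $p_c$ times. The atoms of $\kappa^p$ are the points
\[
\Big(\sum_c\big(n_c^+\vartheta_c-n_c^-\vartheta_c^{-1}\big),\ \sum_c\big(n_c^+\vartheta_c^2+n_c^-\vartheta_c^{-2}\big)\Big),
\]
where the $n_c^\pm$ are non-negative integers with $n_c^++n_c^-=p_c$. Such a point determines the $n_c^\pm$, hence also $p$, which we call its \emph{index}. On $\R^2$, put
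\[
\tilde\alpha:=\sum_p\alpha'(p)\kappa^p,\qquad\tilde\beta:=\sum_p\beta'(p)\kappa^p.
\]
Let $(s,t)$ be an atom of $\tilde\alpha$ and $(s',t')$ an atom of $\tilde\beta$ such that
\begin{equation}\label{eq:parabola}
t'-t=(s'-s)^2.
\end{equation}
Denote by $k_c^\pm$ the increments of the integers $n_c^\pm$ from $(s,t)$ to $(s',t')$. Comparing the coefficients of $\vartheta_c^{\pm2}$ in \eqref{eq:parabola} gives $(k_c^\pm)^2=k_c^\pm$. Since the levels are consecutive, the $k_c^\pm$ add up to $1$. So \eqref{eq:parabola} forces the two indices to form an arc.

Writing $w=t-s^2$, define two injective maps from $\R^2$ to $\R^4$ by
\[
\Phi(s,t):=(s,\ w,\ s^2+1,\ sw-2s),\qquad\Psi(s,t):=(s,\ w,\ s^2,\ sw).
\]
Adding $(\chi_c,\chi_c^2)$ to $(s,t)$ changes $w$ into $w-2s\chi_c$. Hence, for every colour $c$,
\begin{equation}\label{eq:mart}
\E\big[\Psi(s+\chi_c,t+\chi_c^2)\big]=\Phi(s,t).
\end{equation}
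Let $\alpha=\Phi_\#\tilde\alpha$ and $\beta=\Psi_\#\tilde\beta$. On their supports, let $\mathsf p$ and $\mathsf p'$ be the indices of the preimages under $\Phi$ and $\Psi$.

Take a coupling of $\alpha'$ and $\beta'$ carried by arcs. Draw $(p,p+c)$ from it, draw $(s,t)$ from $\kappa^p$, and add an independent step of law $\kappa_c$ to obtain $(s',t')$. By \eqref{eq:mart}, $(\Phi(s,t),\Psi(s',t'))$ is a martingale coupling of $\alpha$ and $\beta$. It induces the given coupling and satisfies \eqref{eq:parabola} almost surely. In particular, $\alpha\le_c\beta$.

Conversely, with $w'=t'-s'^2$, we have
\[
\big(t'-t-(s'-s)^2\big)^2=\big(w'+2ss'-s^2-t\big)^2=w'^2+\ell_{s,t}\big(\Psi(s',t')\big),
\]
where $\ell_{s,t}$ is an affine function on $\R^4$. Under any martingale coupling of $\alpha$ and $\beta$, the expectation of this quantity equals $\E[w'^2]+\E[\ell_{s,t}(\Phi(s,t))]$, which depends only on the marginals. It vanishes for the couplings constructed above, of which there is at least one. Hence every martingale coupling satisfies \eqref{eq:parabola} almost surely, and so induces a coupling of $\alpha'$ and $\beta'$ carried by arcs.
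\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

For empirical measures, the theorem is a case of the following result, in which $\cM$ will be the set of doubly stochastic matrices. Its proof comes after that of the theorem.

\begin{proposition}\label{prop:hilbert}
For each $\epsilon>0$, the constant $C_\epsilon$ in $\omega_\epsilon$ can be chosen so that the following holds. Let $\cM$ be a non-empty compact convex set of linear contractions of a finite-dimensional Euclidean space $H$, and let $r(x,y)=\operatorname{dist}(x,\cM y)$. There is a map $F\colon H\times H\to H$ such that, for all $x,y,x',y'$,
\begin{gather*}
F(x,y)\in\cM y,\qquad|F(x,y)-x|\le2r(x,y),\\
|F(x,y)-F(x',y')|^2\le|x-x'|^2+\omega_\epsilon^2\big(|y-y'|,\ r(x,y)\vee r(x',y')\big).
\end{gather*}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $H=(\R^d)^N$ with $|x|^2=\frac1N\sum_i|x_i|^2$, and write $[x]=\frac1N\sum_i\delta_{x_i}$. Let $\cM$ be the set of doubly stochastic matrices, which act as contractions on $H$. By Birkhoff's theorem, $\W_2([x],[x'])=\min_P|x-Px'|$, where $P$ ranges over the permutation matrices.

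For $A\in\cM$, Jensen's inequality gives $[Ay]\le_c[y]$, so $\V([x],[y])\le r(x,y)$. Conversely, take a coupling $(X,Y)$ of $[x]$ and $[y]$, and split its masses evenly among repeated points. This produces $A\in\cM$ with $(Ay)_i=\E[Y|X=x_i]$. By \eqref{eq:V}, we conclude that $r(x,y)=\V([x],[y])$.

Let $F$ be given by Proposition \ref{prop:hilbert}. For permutation matrices $P$ and $P'$, the map $(x,y)\mapsto P^{-1}F(Px,P'y)$ has the same three properties. By convexity, so does the average $\bar F$ of these maps, and $\bar F(Px,P'y)=P\bar F(x,y)$. Hence $\cR_N([x],[y]):=[\bar F(x,y)]$ is well defined and dominated by $[y]$. It satisfies \eqref{eq:upper1}. Ordering $x'$ optimally with respect to $x$, and $y'$ with respect to $y$, shows that it also satisfies \eqref{eq:upper2}.

For each $\mu\in\mathcal P_2(\R^d)$, choose $N$-point empirical measures $\mu_N$ converging to $\mu$ in $\W_2$. Given $\mu$ and $\nu$, we test the relation $\cR_N(\mu_N,\nu_N)\le_c\nu_N$ against the convex functions $(|\cdot|^2-c)^+$. This shows that the measures $\cR_N(\mu_N,\nu_N)$ have uniformly integrable second moments, so they form a relatively compact subset of $\mathcal P_2(\R^d)$. Let $\cR(\mu,\nu)$ be their limit along a free ultrafilter on $\N$, the same for all $(\mu,\nu)$.

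The convex order is closed under $\W_2$-convergence, and $\omega_\epsilon$ is continuous. The function $\V$ is $1$-Lipschitz in each argument, see \cite[(0.8)]{AJ}. Therefore $\cR(\mu,\nu)\le_c\nu$, and \eqref{eq:upper1} and \eqref{eq:upper2} pass to the limit. By \eqref{eq:upper1}, $\cR$ is a restoration.
\end{proof}

Proposition \ref{prop:hilbert} rests on the next lemma, which is proved last. It is a weighted version, on dyadic blocks as in the Rademacher--Menshov theorem, of the multiplier estimates in \cite[Section 4]{AP}.

\begin{lemma}\label{lem:schur}
Let $T\ge I$ be a symmetric operator on a finite-dimensional Euclidean space, and write $\|g\|_T^2=\langle Tg,g\rangle$. Let $B$ be a contraction such that the form $\mathcal C(g,v):=\langle Tg,Bv\rangle+\langle g,BTv\rangle$ satisfies
\begin{equation}\label{eq:lyap}
|\mathcal C(g,v)|\le2\|g\|_T\|v\|_T\qquad\text{for all }g,v.
\end{equation}
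For $m\ge0$, denote by $v_m$ the projection of $v$ onto the spectral subspace on which $2^m-1\le\log T<2^{m+1}-1$. Then
\[
|\langle g,BTv\rangle|\le\|g\|_T\bigg(\frac{2\log2}\pi\Big(\sum_mm^2\|v_m\|_T^2\Big)^{1/2}+6\sum_m\|v_m\|_T\bigg).
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:hilbert}]
\emph{Step 1: duality.} The sets $\cM y$ are compact. By Tychonoff's theorem, it is enough to construct $F$ on a finite set $Z$ of points $z=(x_z,y_z)$. Write $r_z=r(x_z,y_z)$, and choose $A_z\in\cM$ such that $p_z:=A_zy_z$ satisfies $|p_z-x_z|=r_z$. For each unordered pair $e=\{z,z'\}$, put
\[
\delta_e:=|y_z-y_{z'}|,\qquad r_e:=r_z\vee r_{z'},\qquad s_e:=\ee+r_e/\delta_e.
\]
When $\delta_e=0$, we set $s_e=\infty$ and $\delta_e\log\log s_e=0$. It suffices to find $f\in\prod_z\cM y_z$ with
\[
|f_z-p_z|^2\le r_z^2,\qquad|f_z-f_{z'}|^2\le|x_z-x_{z'}|^2+\omega_\epsilon^2(\delta_e,r_e)
\]
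for all $z$ and all $e=\{z,z'\}$. These are finitely many convex constraints on a compact convex set. By the minimax theorem, they can be met simultaneously if each non-negative linear combination of them can be met. By continuity, it is enough to consider positive coefficients.

We therefore fix $\kappa_z^0>0$ and $w_e>0$, and set
\[
\cE(g,v):=\sum_{e=\{z,z'\}}w_e(g_z-g_{z'})\cdot(v_z-v_{z'}),\qquad\cE(g):=\cE(g,g).
\]
We must find $f\in\prod_z\cM y_z$ such that
\begin{equation}\label{eq:goal}
\cE(f)+\sum_z\kappa_z^0|f_z-p_z|^2\le\cE(x)+\sum_z\kappa_z^0r_z^2+\sum_ew_e\,\omega_\epsilon^2(\delta_e,r_e).
\end{equation}

\emph{Step 2: averaging the contractions.} Let $\kappa_z:=\kappa_z^0+\sum_{e\ni z}w_es_e^{-2}$. Since $r_z/s_e\le\delta_e$ for $z\in e$,
\begin{equation}\label{eq:kappa}
\sum_z\kappa_zr_z^2\le\sum_z\kappa_z^0r_z^2+2\cE(y).
\end{equation}
Equip $H^Z$ with the scalar product $\langle g,v\rangle=\sum_z\kappa_z\,g_z\cdot v_z$ and its norm $\|\cdot\|$. For a function $g$ on $Z$ with values in any vector space, define
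\[
(Lg)_z:=\frac1{\kappa_z}\sum_{z'\ne z}w_{\{z,z'\}}(g_z-g_{z'}),\qquad T:=I+L.
\]
On $H^Z$ we have $\langle Lg,v\rangle=\cE(g,v)$ and $\|g\|_T^2=\|g\|^2+\cE(g)$.

The operator $T$ fixes constants, and $T^{-1}$ preserves positivity by the maximum principle. So $T^{-1}$ is a stochastic matrix on $Z$. Define
\[
B_z:=\sum_{z'}(T^{-1})_{zz'}A_{z'}\in\cM,\qquad f_z:=B_zy_z,\qquad h:=T^{-1}p.
\]
We let $A$ and $B$ act pointwise on $H^Z$, where they are contractions. The functional $g\mapsto\cE(g)+\|g-p\|^2$ differs from $\|g-h\|_T^2$ by a constant. Comparing its values at $f$ and $x$, we get
\[
\cE(f)+\|f-p\|^2\le\cE(x)+\sum_z\kappa_zr_z^2+\|f-h\|_T^2.
\]
In view of \eqref{eq:kappa}, the inequality \eqref{eq:goal} follows once we show that
\begin{equation}\label{eq:goal2}
\|f-h\|_T^2+2\cE(y)\le\Big(\frac2\pi+\epsilon\Big)^2G^2+C_\epsilon^2\,\cE(y),
\end{equation}
where $G:=\big(\sum_ew_e\delta_e^2(\log\log s_e)^2\big)^{1/2}$.

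\emph{Step 3: a product rule.} Applying $L$ to the function $z\mapsto B_z$ gives $z\mapsto A_z-B_z$. Hence, for $g,v\in H^Z$,
\[
\langle g,(A-B)v\rangle=\sum_{e=\{z,z'\}}w_e\big(g_z\cdot(B_z-B_{z'})v_z-g_{z'}\cdot(B_z-B_{z'})v_{z'}\big).
\]
We also have $\langle Lg,Bv\rangle=\cE(g,Bv)$ and $\langle g,BLv\rangle=\cE(B^*g,v)$. Collecting the terms that belong to each pair $e$ yields
\begin{equation}\label{eq:product}
\langle Lg,Bv\rangle+\langle g,BLv\rangle-\langle g,(A-B)v\rangle=\mathcal Q(g,v),
\end{equation}
where
\[
\mathcal Q(g,v):=\sum_{e=\{z,z'\}}w_e(g_z-g_{z'})\cdot(B_z+B_{z'})(v_z-v_{z'}).
\]
Note that $|\mathcal Q(g,v)|\le2\cE(g)^{1/2}\cE(v)^{1/2}$. By \eqref{eq:product}, $\mathcal C(g,v)=\mathcal Q(g,v)+\langle g,(A+B)v\rangle$, so \eqref{eq:lyap} holds by the Cauchy--Schwarz inequality.

From now on, let $v:=T^{-1}Ly$. Using \eqref{eq:product} with $y$ as second argument, we find
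\[
\langle Tg,f-h\rangle=\langle Tg,By\rangle-\langle g,Ay\rangle=\mathcal Q(g,y)-\langle g,BTv\rangle.
\]
Take $g=f-h$ and apply Lemma \ref{lem:schur}. With $\Sigma:=(\sum_mm^2\|v_m\|_T^2)^{1/2}$, this gives
\begin{equation}\label{eq:fh}
\|f-h\|_T\le2\cE(y)^{1/2}+\frac{2\log2}\pi\,\Sigma+6\sum_m\|v_m\|_T.
\end{equation}

\emph{Step 4: from frequencies to distances.} Since $\|v\|_T^2=\cE(v,y)$, we have $\|v\|_T\le\cE(y)^{1/2}$. For $m\ge1$, let $\lambda_m=\exp(2^m-1)$ and $v_{\ge m}=\sum_{j\ge m}v_j$. By the definition of $\kappa$, the pairs with $s_e\le\lambda_m^{1/4}$ contribute to $\cE(v_{\ge m})$ at most
\[
2\lambda_m^{1/2}\|v_{\ge m}\|^2\le2\lambda_m^{-1/2}\|v_{\ge m}\|_T^2.
\]
In the identity $\|v_{\ge m}\|_T^2=\cE(v_{\ge m},y)$, we apply the Cauchy--Schwarz inequality separately to these pairs and to the others. We obtain
\[
\|v_{\ge m}\|_T\le\Big(\sum_{e:\,s_e>\lambda_m^{1/4}}w_e\delta_e^2\Big)^{1/2}+\sqrt2\,\lambda_m^{-1/4}\cE(y)^{1/2}.
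\]
The condition $s_e>\lambda_m^{1/4}$ implies $2^m\le5\log s_e$, that is, $m\log2\le\log\log s_e+\log5$. Moreover, $\Sigma^2=\sum_{m\ge1}(2m-1)\|v_{\ge m}\|_T^2$. Minkowski's inequality therefore gives, for a universal constant $C$,
\[
\Sigma\le\frac G{\log2}+C\,\cE(y)^{1/2}.
\]
Finally, for any integer $k\ge1$, separating the terms $m\le k$ from the others shows that
\[
\sum_m\|v_m\|_T\le\sqrt{k+1}\,\cE(y)^{1/2}+k^{-1/2}\,\Sigma.
\]
We insert these two bounds in \eqref{eq:fh} and choose $k$ large in terms of $\epsilon$. This yields
\[
\|f-h\|_T\le\Big(\frac2\pi+\frac\epsilon2\Big)G+C'_\epsilon\,\cE(y)^{1/2},
\]
where $C'_\epsilon$ depends only on $\epsilon$. Squaring and using Young's inequality proves \eqref{eq:goal2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:schur}]
Fix $m$, and decompose $g=g_{<m}+g_m+g_{>m}$ according to the same spectral subspaces. As the corresponding parts of the spectrum are ordered,
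\[
\|g_{>m}\|\,\|Tv_m\|\le\|g\|_T\|v_m\|_T,\qquad\|Tg_{<m}\|\,\|v_m\|\le\|g\|_T\|v_m\|_T.
\]
Since $\langle g_{<m},BTv_m\rangle=\mathcal C(g_{<m},v_m)-\langle Tg_{<m},Bv_m\rangle$, it follows that
\begin{equation}\label{eq:offdiag}
|\langle g-g_m,BTv_m\rangle|\le4\|g\|_T\|v_m\|_T.
\end{equation}

If $g'$ and $v'$ are eigenvectors of $T$ with eigenvalues $\ee^a$ and $\ee^b$, then $\langle g',BTv'\rangle$ is the product of $\mathcal C(g',v')$ and
\[
\frac{\ee^b}{\ee^a+\ee^b}=\frac12-\frac12\tanh\frac{a-b}2=\frac12-\int_0^\infty\frac{\sin(t(a-b))}{\sinh(\pi t)}\,dt.
\]
Let $D=\log T-cI$, where $c$ is the midpoint of $[2^m-1,2^{m+1}-1]$. By bilinearity,
\[
\langle g_m,BTv_m\rangle=\frac12\mathcal C(g_m,v_m)-\int_0^\infty\frac{\Theta(t)}{\sinh(\pi t)}\,dt,
\]
where
\[
\Theta(t):=\mathcal C\big(\sin(tD)g_m,\cos(tD)v_m\big)-\mathcal C\big(\cos(tD)g_m,\sin(tD)v_m\big).
\]
From \eqref{eq:lyap}, the Cauchy--Schwarz inequality and $\sin^2+\cos^2=1$, we get $|\Theta(t)|\le2\|g_m\|_T\|v_m\|_T$. Since $D$ has norm at most $2^{m-1}$ on the $m$-th subspace, we also have $|\Theta(t)|\le2^{m+1}t\,\|g_m\|_T\|v_m\|_T$. Using $\sinh(\pi t)\ge\pi t$ on $[0,1]$,
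\[
\int_0^\infty\frac{\min(1,2^mt)}{\sinh(\pi t)}\,dt\le\frac{1+m\log2}\pi+\int_1^\infty\frac{dt}{\sinh(\pi t)}\le\frac12+\frac{m\log2}\pi.
\]
Consequently,
\[
|\langle g_m,BTv_m\rangle|\le\Big(2+\frac{2m\log2}\pi\Big)\|g_m\|_T\|v_m\|_T.
\]
We add \eqref{eq:offdiag} and sum over $m$. The Cauchy--Schwarz inequality and $\sum_m\|g_m\|_T^2=\|g\|_T^2$ then give the claim.
\end{proof}

\end{document}
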